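# Tight Regret Bounds for Multi-Armed Bandits with Cheap Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Yang, Jin and Tan, the agent may replace the regret of any pull by a fixed amount $c$ and still observe the reward. Their algorithm is asymptotically optimal for each fixed $c$, and its regret is $cT$ when $c\le\sqrt{K/T}$. We determine how far both guarantees can be improved when $c$ is small. On a fixed instance the improvement is polynomial. We find the optimal regret with its exact constant, which interpolates between the Lai–Robbins rate and the characteristic time of best-arm identification. No anytime algorithm attains this constant. We compute the price of an unknown horizon on every instance and show that its maximum is $(2+\sqrt5)/4$. In the worst case, by contrast, almost nothing can be gained: with many arms, the best policy saves only a fraction $\exp(-\Theta(\sqrt{K/T}/c))$ of $cT$.

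## 1 Introduction

Yang et al. (2024) study $K$-armed Gaussian bandits in which the agent can insure a pull. By *abstaining*, it pays a regret of $c$ in place of the gap $\Delta_i$, and it still sees the sample. For fixed $c$, they show that the optimal regret is

$$(2+o(1))\sum_{i>1}\frac{\Delta_i\wedge c}{\Delta_i^2}\,\log T. \tag{1}$$

They also obtain the worst-case rate $\sqrt{KT}\wedge cT$, up to an additive $\sum_i\Delta_i$. Their algorithm, FRG-TSwA, achieves both without knowing $T$. It attaches an abstention rule to a sampling rule designed for ordinary bandits.

Insurance matters most when the premium is small compared with the stakes, and there these results leave a wide gap. FRG-TSwA abstains in its first $\lfloor K/c^2\rfloor$ rounds on every instance. At the transition point $c=\sqrt{K/T}$ it therefore pays $cT$, while substituting into (1) suggests order $c\log T$. What is the optimal regret on a given instance when abstention is cheap? Can any policy beat permanent abstention in the worst case? We answer both questions with matching upper and lower bounds.

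**Main contributions.**

(i) In Section 3, we find the exact instance-dependent regret as $c\to0$, for all horizons $T\gg\log(1/c)$. For example, if $c=T^{-\gamma}$ with $0<\gamma\le1$, it is

$$(2+o(1))(1+\gamma)\Big(\sum_{i>1}\frac1{\Delta_i^2}+\frac{\gamma}{\Delta_{\min}^2}\Big)\,c\log T. \tag{2}$$

Thus (1) cannot hold uniformly in $c$. Our algorithm attains the new constant, retains (1) for fixed $c$, and is minimax rate-optimal.

(ii) We show that two features of FRG-TSwA are each incompatible with optimality here. Being anytime costs a factor that we determine exactly. This factor always exceeds one, and its maximum is $(2+\sqrt5)/4$. Using an asymptotically optimal sampling rule that ignores $c$ costs a polynomial factor, whatever the abstention rule.

(iii) In Section 4, we prove that the minimax regret is at least $cT(1-e^{2-1/(27x)})$, where $x=c\sqrt{T/K}$. For $x\le1$, the previous lower bound was $e^{-4}cT/8$. With many arms, we give a policy with worst-case regret at most $cT(1-e^{-O(1/x)})$.

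### 1.1 Related Work

**Regret minimization and identification.** Our constant connects those of Lai and Robbins (1985) and Garivier and Kaufmann (2016). Asymptotics in a vanishing sampling cost go back to Chernoff (1959). Degenne et al. (2019) and Zhang and Ying (2023) combine regret with identification, and Hou et al. (2026) study free exploration. Apart from Yang et al. (2024), the closest work is Qin and Russo (2024), who obtain sharp constants for an experiment that ends with the irrevocable deployment of an arm. One confidence level governs their problem. Here acceptance is revocable, so the agent needs one confidence level to start accepting an arm and another to keep accepting it. The interaction of the two levels produces both (2) and the price of an unknown horizon.

**Learning with abstention.** Neu and Zhivotovskiy (2020) study abstention with expert advice. Huang et al. (2026a,b) allow abstention from the final recommendation in Bayesian best-arm identification. These works do not treat cumulative bandit regret.

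**Techniques.** Our index modifies anytime MOSS (Audibert and Bubeck, 2009; Degenne and Perchet, 2016), and its worst-case analysis follows Garivier et al. (2022). A pilot sample followed by a confirmation batch is a classical design, also used by Huang et al. (2026b). Algorithm 2 screens arms in the manner of sequential thresholding (Malloy and Nowak, 2014). Our minimax lower bound iterates the hidden-arm construction of Auer et al. (1995).

## 2 Problem Setup

**Bandits with fixed-regret abstention.** Let $K\ge2$, and let $\mathcal U$ be the set of $\mu\in\mathbb R^K$ with a unique largest coordinate. In round $t$, the agent chooses an arm $A_t$ and either abstains ($B_t=1$) or *accepts* ($B_t=0$). It then observes $X_t\sim\mathcal N(\mu_{A_t},1)$. With $\Delta_i=\max_j\mu_j-\mu_i$, the regret is

$$R_{\mu,c}(T)=\mathbb E_\mu\sum_{t=1}^T\big(\Delta_{A_t}(1-B_t)+cB_t\big).$$

Policies may be randomized, and they know $K$ and $c$. A policy is *anytime* if it does not use $T$. When discussing one instance, we label its best arm $1$ and put $\Delta_{\min}=\min_{i>1}\Delta_i$.

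**Remark 1.** For small $c$ the regret may tend to zero. The natural quantity is $R_{\mu,c}(T)/c$, which is the regret when the premium is one and all rewards are multiplied by $1/c$.

**The allocation problem.** Set $L=\log^+(1/c)$. For $c<1$, set

$$H=\log(T/c),\qquad h=H/L\ge1.$$

For $i>1$ let $w_i=2/\Delta_i^2$, and put $W=\sum_{i>1}w_i$ and $\bar w=\max_{i>1}w_i$. Define

$$\mathcal D(w)=\Big\{\nu\in(0,\infty)^K:\frac1{\nu_1}+\frac1{\nu_i}\le\frac1{w_i}\text{ for all }i>1\Big\},\qquad C_w(\nu,h)=\nu_1+\sum_{i>1}(\nu_i\vee hw_i),$$

$$\Phi_w(h)=\min_{\nu\in\mathcal D(w)}C_w(\nu,h),\qquad \rho(w)=\min_{\nu\in\mathcal D(w)}\ \sup_{h\ge1}\frac{C_w(\nu,h)}{\Phi_w(h)}.$$

Both minima exist, since $\mathcal D(w)$ is closed and the objectives are coercive and lower semicontinuous. The value $\Phi_w(1)$ is the characteristic time of Garivier and Kaufmann (2016).

Here $L\nu_i$ represents the number of pulls of arm $i$ before the best arm is first accepted. The constraint says that these pulls identify it with error probability about $c$. Later pulls of the best arm are free, but arm $i$ must eventually receive $Hw_i$ pulls.

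**Proposition 1.** Let $\rho^*=(2+\sqrt5)/4$.

(a) We have $hW\le\Phi_w(h)\le h\Phi_w(1)$. If $h\ge2$, then $\Phi_w(h)=hW+\bar w\,h/(h-1)$.

(b) If $w\le\tilde w\le\theta w$ coordinatewise, then $\Phi_w\le\Phi_{\tilde w}\le\theta\Phi_w$ and $\rho(\tilde w)\le\theta\rho(w)$.

(c) We have $1<\rho(w)\le\rho^*$, and $\rho(w)=\rho^*$ when $K=2$.

The proof is in Appendix B.

**Other notations.** Let $N_i(t)$ count the pulls of arm $i$ up to round $t$, and let $N_i^{(0)}(t)$ count the accepted ones. Its empirical mean is $\hat\mu_i(t)$ after round $t$ and $\hat\mu_{in}$ after $n$ pulls. Let $\bar X_t=t^{-1}\sum_{s\le t}X_s$. The letter $\alpha$ denotes universal constants that may change from line to line.

## 3 Instance-Dependent Regret

Our algorithm, Certify-then-Monitor (CTM), first abstains while it looks for an arm to trust. It then follows an index rule that keeps checking the other arms.

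It uses the following subroutine, with $\beta=L+\log(KL^2)$. The call $\mathrm{Test}(n_1,\dots,n_K)$ draws $n_i$ fresh samples from each arm $i$ while abstaining, and computes their means $Y_i$. Arm $j$ becomes permanently *trusted* if

$$Y_j-Y_i\ge\sqrt{2\beta(1/n_j+1/n_i)}\quad\text{for all }i\ne j.$$

The index of an unpulled arm is $+\infty$. For $n=N_i(t-1)\ge1$, it is

$$U_i(t)=\hat\mu_{in}+\sqrt{2g(t,n)/n},\qquad g(t,n)=\log^+\frac{t}{Kn}+L\,\mathbf 1\{n\le c^{-2}\}.$$

> **Algorithm 1: Certify-then-Monitor.** If $L<2$, run only Step 3.
>
> 1. Pull each arm $\lceil\sqrt L\rceil$ times, abstaining. With the empirical leader in the role of arm $1$, compute the empirical gaps $\tilde\Delta_i$. Set $\tilde w_i=2(1+\eta)/\tilde\Delta_i^2$, where $\eta=L^{-1/8}$.
> 2. Choose $\nu\in\mathcal D(\tilde w)$ attaining $\Phi_{\tilde w}(h\wedge L)$ (*horizon-aware version*) or $\rho(\tilde w)$ (*anytime version*). If $\max_i\nu_i\le L^2$, run $\mathrm{Test}(\lceil L\nu_1\rceil,\dots,\lceil L\nu_K\rceil)$.
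> 3. In each later round, pull $A_t\in\arg\max_iU_i(t)$. Call the round *guarded* if $t\le K/c^2$ or $N_{A_t}(t-1)\le c^{-2}$, and *unguarded* otherwise.
>    - In a guarded round, abstain unless $A_t$ is trusted.
>    - In an unguarded round, abstain if and only if $\bar X_{t-1}-\hat\mu_{A_t}(t-1)\ge c$.
> 4. When the number of guarded abstentions first reaches $\lceil L^3\rceil$, interrupt Step 3 to run the *backup test* $\mathrm{Test}(\lceil L^2\rceil,\dots,\lceil L^2\rceil)$.

### 3.1 Upper Bounds

**Theorem 1.** For every $\mu\in\mathcal U$, CTM satisfies

$$\limsup_{c\to0}\ \sup_{T\ge1}\frac{R_{\mu,c}(T)}{cL\,\Phi_w(h)}\le\begin{cases}1&\text{for the horizon-aware version,}\\ \rho(w)&\text{for the anytime version.}\end{cases}$$

Moreover, for every fixed $c>0$, both versions satisfy

$$\limsup_{T\to\infty}\frac{R_{\mu,c}(T)}{\log T}\le2\sum_{i>1}\frac{\Delta_i\wedge c}{\Delta_i^2},\qquad R_{\mu,c}(T)\le\alpha\big(cT\wedge(\sqrt{KT}+cK)\big)\ \text{ for all }T.$$

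The proof is in Appendix C.1. For $c\le1$ and $T\ge K$, the last bound is the minimax rate $cT\wedge\sqrt{KT}$, with no term depending on the gaps.

### 3.2 Lower Bounds

A *regime* is a sequence of pairs $(c,T)$ with $c\to0$ and $T/L\to\infty$. As usual, we exclude policies tailored to a single instance.

**Definition 1.** A policy is *consistent* along a regime if $R_{\lambda,c}(T)=o\big(c\,(T/c)^a\big)$ for all $\lambda\in\mathcal U$ and $a>0$.

For fixed $c$, this condition is the one used by Yang et al. (2024). Both versions of CTM are consistent along every regime.

**Theorem 2.** Let $\mu\in\mathcal U$. A policy that is consistent along a regime satisfies, along that regime,

$$\liminf\frac{R_{\mu,c}(T)}{cL\,\Phi_w(h)}\ge1.$$

An anytime policy that is consistent along $T=\lceil c^{1-h}\rceil$ for every $h>1$ satisfies

$$\sup_{h>1}\ \limsup_{c\to0}\frac{R_{\mu,c}(\lceil c^{1-h}\rceil)}{cL\,\Phi_w(h)}\ge\rho(w).$$

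The next result applies to every sampling rule that is asymptotically optimal for ordinary bandits.

**Theorem 3.** Suppose that arms are chosen by a rule that ignores $c$ and the abstention decisions, and that $\mathbb E_\mu N_2(T)\le(1+o(1))w_2\log T$. For every $\varepsilon>0$, there are $\delta>0$ and $\lambda\in\mathcal U$ with the following property. For all large $T$, all $c\le\Delta_{\min}$ and every abstention rule,

$$R_{\mu,c}(T)\ge\delta cT\qquad\text{or}\qquad R_{\lambda,c}(T)\ge T^{-\varepsilon}.$$

Both theorems are proved in Appendix C.2.

**Asymptotic optimality.** By Theorems 1 and 2, the optimal regret is $(1+o(1))\,cL\,\Phi_w(h)$. Proposition 1(a) turns this into (2), where the $\Delta_{\min}$ term is the cost of abstaining on the *best* arm. For two arms and $c=\sqrt{K/T}$, the constant is $9/4$ times the one in (1).

**The price of an unknown horizon.** With a long horizon, the suboptimal arms will be sampled heavily in any case, so it pays to sample them early and economize on the best arm. With a short horizon, those extra samples are wasted. An anytime policy must compromise, and the best compromise loses exactly the factor $\rho(w)$. There is no such first-order loss for fixed $c$.

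**The role of the sampling rule.** For $c=T^{-\gamma}$ with $0<\gamma\le1$, Theorem 3 forces a loss of $T^{\gamma-\varepsilon}/\log T$, up to a constant, on one of two fixed instances. Hence no change to the abstention rule of FRG-TSwA can make it optimal.

## 4 Worst-Case Regret

Let $V(c,K,T)=\inf_\pi\sup_{\mu\in\mathcal U}R_{\mu,c}(T)$ and $x=c\sqrt{T/K}$. Permanent abstention gives $V\le cT$. To do better when $x$ is small, we accept a candidate with a probability that rises steeply with its estimated mean. The rare occasions on which the best arm is found then outweigh all the others.

Assume $T\ge20K$ and let $b=\lfloor T/(20K)\rfloor$. In Algorithm 2, a *sample* is $\sqrt b$ times the average of $b$ pulls, so it has unit variance. In these units, the abstention regret is $y=c\sqrt b\in[x/7,x/4]$. With $\mathsf N$ standard normal, define

$$p(z)=\prod_{r\ge0}\mathbb P(\mathsf N\le2^rz-2),\qquad\psi(z)=\log\frac1{p(z)}\qquad(z>0),$$

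$$q(z)=\exp\Big(-\frac1y\int_{z\vee0}^\infty\psi(s)\,ds\Big)\qquad(z\in\mathbb R).$$

> **Algorithm 2: Screen-and-Randomize.** Abstain in every round, except as stated in Step 4.
>
> 1. Draw $m=\lceil\sqrt K\rceil$ arms uniformly with replacement, and take $m$ samples from each. Let $M$ be the largest empirical mean, and call its arm the *reference*.
> 2. Let $k=\lceil\frac14\log_4K\rceil$ and start with all $K$ arms. For $r=0,\dots,k-1$, take $4^r$ fresh samples from each surviving arm, and keep it if their mean is at least $M+2^{1-r}$. Abort if this step needs more than $4K$ samples or leaves more than $K^{3/4}$ survivors.
> 3. The *finalists* are the survivors and the reference. Take $\lceil K^{1/4}\rceil$ fresh samples from each. Let $J$ have the largest empirical mean, and write this mean as $M+\hat z$.
> 4. If there was no abort, then with probability $q(\hat z)$ accept $J$ in all rounds after round $10Kb$.

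### 4.1 Upper Bounds

**Theorem 4.** There is a universal constant $\alpha$ with the following property. For every $x\in(0,1]$ there is $K_0(x)$ such that, if $K\ge K_0(x)$, $T\ge20K$ and $c=x\sqrt{K/T}$, then Algorithm 2 satisfies

$$\sup_{\mu\in\mathcal U}R_{\mu,c}(T)\le cT\big(1-e^{-\alpha/x}\big).$$

### 4.2 Lower Bounds

**Theorem 5.** For all $K\ge2$, $T\ge1$ and $c>0$,

$$V(c,K,T)\ge cT\big(1-e^{\,2-1/(27x)}\big).$$

Both proofs are in Appendix D. The lower bound builds a chain of instances, each of which hides one new arm above the previous best. A policy that beats $cT$ everywhere must accept the best arm at least $e$ times as often on each instance as on the one before. The chain has length of order $1/x$, so the first acceptance rate is exponentially small.

**Minimax optimality.** With many arms, $1-V/(cT)=\exp(-\Theta(1/x))$ as $x\to0$. Permanent abstention is therefore not exactly minimax, but the possible gain vanishes faster than every power of $x$.

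## 5 Conclusions and Future Work

When abstention is cheap, the guarantees of Yang et al. (2024) can be improved polynomially on each fixed instance, but only by an exponentially small fraction in the worst case. Attaining the exact instance-dependent constant requires knowledge of the horizon. We have not determined the constant in the exponent of Theorems 4 and 5, or the smallest admissible $K_0(x)$.

## A Auxiliary Lemmas

Let $\mathcal F_t$ be generated by the first $t$ rounds and the policy's random seed.

**Lemma 1** (from Kaufmann et al., 2016, Lemma 1). For instances $\mu,\lambda$, a bounded stopping time $\sigma$ and an event $E\in\mathcal F_\sigma$,

$$\sum_i\mathbb E_\mu[N_i(\sigma)]\frac{(\mu_i-\lambda_i)^2}2\ge\mathbb P_\mu(E)\log\frac1{\mathbb P_\lambda(E)}-\log2.$$

The next change of measure remains useful for very rare events.

**Lemma 2.** Let $\lambda^j=\mu+d^j$ for $j=1,\dots,m$, and put

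$$u=\max_i\Big|\frac1m\sum_jd_i^j\Big|,\qquad v=\max_i\frac1m\sum_j(d_i^j)^2.$$

If $Y\in[0,1]$ is $\mathcal F_T$-measurable and $\mathbb E_\mu Y\ge e^{-\ell}$, then

$$\max_j\mathbb E_{\lambda^j}Y\ge\mathbb E_\mu Y\cdot\exp\big(-vT/2-u\sqrt{2T\ell}\big).$$

*Proof.* Let $d\mathbb Q=Y\,d\mathbb P_\mu/\mathbb E_\mu Y$. The log-likelihood ratio of $\lambda^j$ to $\mu$ is

$$\Lambda_j=\sum_{t\le T}\big(d^j_{A_t}(X_t-\mu_{A_t})-(d^j_{A_t})^2/2\big).$$

By Jensen's inequality, $\mathbb E_{\lambda^j}Y\ge\mathbb E_\mu Y\cdot\exp(\mathbb E_{\mathbb Q}\Lambda_j)$. Moreover, $\frac1m\sum_j\Lambda_j\ge S-vT/2$, where $S=\sum_t(\frac1m\sum_jd^j_{A_t})(X_t-\mu_{A_t})$. For every $\theta>0$,

$$e^{-\theta\mathbb E_{\mathbb Q}S}\le\mathbb E_{\mathbb Q}e^{-\theta S}\le e^\ell\,\mathbb E_\mu e^{-\theta S}\le e^{\ell+\theta^2u^2T/2}.$$

Optimizing over $\theta$ gives $\mathbb E_{\mathbb Q}S\ge-u\sqrt{2T\ell}$. Choose $j$ maximizing $\mathbb E_{\mathbb Q}\Lambda_j$. ∎

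We also need a standard estimate from the analysis of MOSS.

**Lemma 3.** For a standard Gaussian random walk $(S_n)$ and any real $m>0$,

$$\mathbb E\sup_{n\ge1}\Big(S_n/n-\sqrt{2\log^+(m/n)/n}\Big)_+\le\alpha/\sqrt m.$$

*Proof.* Split the integers into blocks $(2N/3,N]$ with $N=m(3/2)^k$, $k\in\mathbb Z$. On one block, the supremum is at most $\frac3{2N}(\max_{n\le N}S_n-z)_+$, where $z^2=\frac43N\log^+(m/N)$. The maximal inequality $\mathbb P(\max_{n\le N}S_n\ge s)\le e^{-s^2/(2N)}$ bounds its expectation by $2N^{-1/2}(1\wedge N/m)^{2/3}$. Summing over $k$ gives two convergent geometric series. ∎

## B Analysis of the Allocation Problem

*Proof of Proposition 1.* For (b), we have $\theta\mathcal D(w)\subseteq\mathcal D(\tilde w)\subseteq\mathcal D(w)$. Also $C_w\le C_{\tilde w}$ and $C_{\tilde w}(\theta\nu,h)\le\theta C_w(\nu,h)$. The claims follow.

The inequalities in (a) follow from $hW\le C_w(\nu,h)\le hC_w(\nu,1)$. By homogeneity, assume from now on that $\bar w=1$. Given $\nu_1=a>1$, the smallest feasible $\nu_i$ is $w_ia/(a-w_i)$. It therefore suffices to study

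$$f(a,h)=a+\sum_{i>1}w_i\Big(h\vee\frac a{a-w_i}\Big).$$

For $a\ge h/(h-1)$, this equals $a+hW$. For smaller $a$, its slope in $a$ is at most $1-(a-1)^{-2}$, which is negative when $a<2$. Hence for $h\ge2$ the unique minimizer is $a_h=h/(h-1)$, while for $h<2$ any minimizer satisfies $a_h\ge2$. This proves (a). Since $a_2\ne a_3$, it also proves $\rho(w)>1$.

**Two arms.** Let $\varphi=(1+\sqrt5)/2$, so that $\rho^*=\varphi^3/4$ and $\rho^*-1=\varphi^{-3}/4$. If $K=2$, the ratios $f(a,h)/\Phi_w(h)$ at $h=1$ and at $h=2a/(a-1)$ are

$$\frac{a^2}{4(a-1)}\qquad\text{and}\qquad\frac{(a+1)^2}{4a}.$$

The first decreases on $(1,2]$, the second increases on $(1,\infty)$, and both equal $\rho^*$ at $a=\varphi$. Thus $\rho(w)\ge\rho^*$.

**Any number of arms.** We have $f(a,1)=a+W+\sum_iw_i^2/(a-w_i)$. Write its minimizer as $a_1=1+u$. By stationarity, the numbers $p_i=w_i^2/(a_1-w_i)^2$ sum to one. Since $a_1-w_i\ge u$,

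$$W\ge\sum_iw_i^2\ge u^2,\qquad\Phi_w(1)=a_1+W+\sum_ip_i(a_1-w_i)\ge(1+u)^2\ge4u.$$

Take $a=1+u/\varphi$. We show that $f(a,h)\le\rho^*\Phi_w(h)$ for every $h$.

Suppose first that $a_h\ge a$. The map $z\mapsto h\vee z$ is nondecreasing and $1$-Lipschitz, so $f(a,h)-f(a_h,h)\le f(a,1)-f(a_h,1)$. The right side is at most

$$f(a,1)-f(a_1,1)=(a_1-a)^2\sum_i\frac{p_i}{a-w_i}\le\frac{(a_1-a)^2}{a-1}=\frac u{\varphi^3}\le(\rho^*-1)\Phi_w(h).$$

Now suppose that $a_h<a$. Put $S=\Phi_w(h)-a_h$, so that $f(a,h)\le a+S$. We claim that $S\ge u^2a_h/(a_h-1)$. For $h\ge2$, this follows from $S=hW$ and $h=a_h/(a_h-1)$. For $h<2$, we have $a_h\ge2$, so $(a_h-1)/(a_h-w_i)\ge1/(2-w_i)\ge w_i$. Then

$$S\ge\sum_i\frac{w_ia_h}{a_h-w_i}\ge\frac{a_h}{a_h-1}\sum_iw_i^2,$$

which proves the claim. Using the AM–GM inequality twice and $\rho^*(\rho^*-1)=1/16$, we obtain

$$\rho^*a_h+(\rho^*-1)S\ge\rho^*+(\rho^*-1)u^2+\frac u2\ge1+\Big(2(\rho^*-1)+\frac12\Big)u=a.$$

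Therefore $f(a,h)\le a+S\le\rho^*(a_h+S)=\rho^*\Phi_w(h)$. ∎

## C Analysis of the Instance-Dependent Regret

### C.1 Upper Bounds

*Proof of Theorem 1.* Give each arm an infinite i.i.d. sequence of rewards, and let the algorithm continue beyond $T$. We call the rounds of Steps 1, 2 and 4 *test rounds*, and those of Step 3 *index rounds*. There are at most $3KL^3\le K/c^2$ test rounds and at most $2K/c^2+K$ guarded rounds. Let $\tau$ be the number of rounds in Steps 1 and 2. We will use the identity

$$\bar X_t=\mu_1-\frac1t\sum_i\Delta_iN_i(t)+\xi_t,\qquad\xi_t\sim\mathcal N(0,1/t). \tag{3}$$

Given the past, a test trusts a suboptimal arm $j$ with probability at most

$$\exp\big(-(\sqrt{2\beta}+\Delta_j/s)^2/2\big)\le e^{-\beta-\Delta_j},\qquad s^2=1/n_1+1/n_j\le2.$$

There are at most two tests. Hence, for $L\ge2$,

$$\sum_{j>1}(1+\Delta_j)\,\mathbb P(j\text{ is ever trusted})\le2Ke^{-\beta}=2c/L^2. \tag{4}$$

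For $L<2$, no arm is ever trusted.

**Minimax upper bound.** Every test round or guarded round costs at most $c+\sum_j\Delta_j\mathbf 1\{j\text{ is ever trusted}\}$. By (4), these rounds contribute at most $2c\,(T\wedge(3K/c^2+K))$. If $T\le K/c^2$, there are no other rounds and we are done. Otherwise $K/c\le\sqrt{KT}\le cT$, so it suffices to bound the cost of the unguarded rounds by $\alpha\sqrt{KT}$.

Consider an unguarded round $t\le T$ with $A_t=i$ and $N_i(t-1)=n$, and put $e_{in}=|\hat\mu_{in}-\mu_i|$. If the agent abstains, then (3) gives $c\le\Delta_i+|\xi_{t-1}|+e_{in}$. Since $U_i(t)\ge U_1(t)$ and $n>c^{-2}$, the round costs, with or without abstention, at most

$$(\mu_1-U_1(t))_++|\xi_{t-1}|+2e_{in}+\sqrt{\frac2n\log^+\frac T{Kn}}.$$

By Lemma 3 with $m=t/K$, the first two terms sum to at most $\alpha\sqrt{KT}$ in expectation. Let $\delta=\sqrt{K/T}$. Each pair $(i,n)$ occurs at most once, and $\mathbb E(e_{in}-\delta)_+\le\sqrt{2\pi/n}\,e^{-n\delta^2/2}$. Comparing sums with integrals, the last two terms contribute at most

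$$2T\delta+K\sum_{n\ge1}\bigg(2\sqrt{\frac{2\pi}n}\,e^{-n\delta^2/2}+\sqrt{\frac2n\log^+\frac1{n\delta^2}}\bigg)\le2T\delta+\frac{\alpha K}\delta\le\alpha\sqrt{KT}.$$

**Estimates for a fixed instance.** Fix $\mu$ and $\varepsilon\in(0,\Delta_{\min}/4)$. From here on, implicit constants may depend on $\mu$ and $\varepsilon$, but not on $T$. Define three random variables:

- $\kappa$ is the largest $n$ such that $|\hat\mu_{in}-\mu_i|>\varepsilon$ for some $i$, or zero if there is none.
- $F$ is the number of index rounds with $U_1(t)<\mu_1-\varepsilon$.
- $G$ is the number of unguarded rounds with $\bar X_{t-1}<\mu_1-2\varepsilon$.

A union bound gives $\mathbb P(\kappa\ge n)=O(e^{-n\varepsilon^2/2})$.

To bound $F$, put $g_0=\log^+(t/(Kn))$. Comparison with an integral gives $\sum_te^{-g_0-\varepsilon\sqrt{2g_0}}\le Kn(1+\varepsilon^{-2})$. Also, $e^{-L\mathbf 1\{n\le c^{-2}\}}\le c\sqrt n$. Hence

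$$\mathbb EF\le\sum_{t,n\ge1}e^{-(\sqrt{2g(t,n)}+\varepsilon\sqrt n)^2/2}\le cK(1+\varepsilon^{-2})\sum_nn^{3/2}e^{-n\varepsilon^2/2}=O(c).$$

For $i>1$, let $I_i(t)$ count the index rounds up to $t$ that pull arm $i$, and put $\ell_i(t)=2(L+\log t)/(\Delta_i-2\varepsilon)^2$. If such a pull occurs when arm $i$ already has more than $\kappa\vee\ell_i(t)$ samples, its index is below $\mu_1-\varepsilon$, so $F$ counts the round. Thus

$$N_i(\tau)+I_i(t)\le\big(N_i(\tau)\vee\ell_i(t)\big)+\kappa+F+1. \tag{5}$$

In particular, $I_i(t)\le\ell_i(t)+\kappa+F+1$.

It follows that $\sum_i\Delta_iN_i(t)=O(1+L^3+\log t+\kappa+F)$. So there are $t_0=O(1+L^3)$ and $C=O(1)$ such that, for $t\ge t_0$, the event $\bar X_t<\mu_1-2\varepsilon$ implies $\xi_t<-\varepsilon$ or $t\le C(\kappa+F)$. For fixed $c$, this bounds $\mathbb EG$ independently of $T$. For small $c$, every unguarded round has $t-1\ge c^{-2}\ge t_0$, and therefore

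$$\mathbb EG\le\sum_{t\ge c^{-2}}e^{-t\varepsilon^2/2}+C\,\mathbb EF+\mathbb E(C\kappa+1-c^{-2})_+=O(c).$$

Finally, suppose that $\Delta_i\ge c+3\varepsilon$. An unguarded pull of arm $i$ is then accepted only if $G$ counts the round or $c^{-2}<N_i(t-1)\le\kappa$. The number of such pulls is at most

$$G+(\kappa+1-c^{-2})_+. \tag{6}$$

**Asymptotic upper bound for fixed $c$.** Choose $\varepsilon$ so that also $3\varepsilon\le|\Delta_i-c|$ whenever $\Delta_i\ne c$. Test rounds and guarded rounds contribute $O(1)$. By (6), arms with $\Delta_i>c$ are accepted $O(1)$ times in expectation.

If $\Delta_i<c$, including the case $i=1$, then by (3) an unguarded abstention on arm $i$ requires $\xi_{t-1}>\varepsilon$ or $N_i(t-1)\le\kappa$. This also happens $O(1)$ times in expectation. By (5), $R_{\mu,c}(T)\le\sum_{i>1}(\Delta_i\wedge c)\ell_i(T)+O(1)$. Divide by $\log T$, let $T\to\infty$, and then let $\varepsilon\to0$.

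**Asymptotic upper bound as $c\to0$.** Let $\mathcal E$ be the event that arm $1$ leads after Step 1, that

$$(1+\eta/2)w\le\tilde w\le(1+2\eta)w,$$

and that Step 2 makes arm $1$ trusted. The first two conditions fail with probability $e^{-\Omega(\eta^2\sqrt L)}$. When they hold, Proposition 1 gives $\max_i\nu_i=O(L)$, so the test is run for small $c$. Feasibility of $\nu$ then gives

$$\frac{\Delta_i}{\sqrt{1/n_1+1/n_i}}\ge\sqrt{2(1+\eta/2)L}\ge\sqrt{2\beta}+\Omega(L^{3/8}).$$

Hence $\mathbb P(\mathcal E^c)\le e^{-\Omega(L^{1/4})}$.

We first count the accepted suboptimal pulls. By (4) and (5), their expected number in guarded rounds is at most

$$\frac{2c}{L^2}\big(O(H)+L^2\big)+K\,\mathbb E(\kappa-L^2)_++K\,\mathbb EF=o(cH).$$

By (6), their expected number in unguarded rounds is $O(c)$. Accepted pulls therefore contribute $o(cH)$ to the regret.

Every abstention belongs to one of four groups.

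1. *Steps 1 and 2, and index pulls of suboptimal arms.* Put $\theta_\varepsilon=(1-2\varepsilon/\Delta_{\min})^{-2}$, so that $\ell_i(T)\le\theta_\varepsilon Lhw_i$. On $\mathcal E$ we have $N_i(\tau)\le L\nu_i+\sqrt L+2$. By (5), the expected size of this group is at most
$$\theta_\varepsilon L\,\mathbb E\big[C_{\tilde w}(\nu,h)\mathbf 1_{\mathcal E}\big]+O(\sqrt L)+O(L^3+H)\,\mathbb P(\mathcal E^c).$$
The last two terms are $o(H)$.

2. *The backup test.* On $\mathcal E$, all guarded abstentions are on suboptimal arms. The backup test then uses at most $O(1/L)\sum_{i>1}I_i(T)$ of the first $T$ rounds. Off $\mathcal E$, it uses $O(L^2)$ rounds. The expected number is $o(H)$.

3. *Guarded abstentions on arm $1$.* There are none on $\mathcal E$. Otherwise, at most $\lceil L^3\rceil$ precede the backup test. Further ones occur only if that test fails to trust arm $1$, which has probability $e^{-\Omega(L^2)}$. There are $O(e^{2L})$ guarded rounds, so the expected number is $o(1)$.

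4. *Unguarded abstentions on arm $1$.* Such a round satisfies
$$\sum_{i>1}N_i(t-1)\big(\hat\mu_i(t-1)-\hat\mu_1(t-1)\big)\ge c(t-1).$$
If $N_1(t-1)>\kappa$, the left side is at most $\sum_{i>1}\sup_nn(\hat\mu_{in}-\mu_i-\varepsilon)$. By Ville's inequality, each supremum reaches $z>0$ with probability at most $e^{-2\varepsilon z}$. The expected number of these rounds is thus at most
$$\mathbb E(\kappa+1-c^{-2})_++\sum_{t\ge c^{-2}}Ke^{-2\varepsilon ct/K}=o(1).$$

Altogether, uniformly in $T$,

$$R_{\mu,c}(T)\le\theta_\varepsilon\,cL\,\mathbb E\big[C_{\tilde w}(\nu,h)\mathbf 1_{\mathcal E}\big]+o(cH).$$

For the anytime version, $C_{\tilde w}(\nu,h)\le\rho(\tilde w)\Phi_{\tilde w}(h)$. For the horizon-aware version, $C_{\tilde w}(\nu,h)=\Phi_{\tilde w}(h)$ if $h\le L$. If $h>L$, Proposition 1(a) gives

$$C_{\tilde w}(\nu,h)\le\Phi_{\tilde w}(L)+(h-L)\sum_i\tilde w_i\le(1+2/L)\Phi_{\tilde w}(h).$$

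By Proposition 1(b), replacing $\tilde w$ by $w$ on $\mathcal E$ costs a factor of at most $(1+2\eta)^2\to1$. The term $o(cH)$ is negligible because $L\Phi_w(h)\ge HW$. Letting $\varepsilon\to0$ completes the proof. ∎

### C.2 Lower Bounds

Write $Q=N_1^{(0)}(T)$. If $c\le\Delta_{\min}$, every round other than an accepted pull of arm $1$ costs at least $c$. Hence

$$R_{\mu,c}(T)\ge c\,\mathbb E_\mu[T-Q]. \tag{7}$$

*Proof of Theorem 2.* **Known horizon.** It suffices to consider subsequences on which the ratio in the theorem is bounded and $h\to h_0\in[1,\infty]$. Then $R_{\mu,c}(T)=O(cH)$. Since $H=o(T)$, inequality (7) gives $\mathbb P_\mu(Q\ge T/2)\to1$.

If arm $1$ is suboptimal in $\lambda\in\mathcal U$, consistency gives

$$\mathbb E_\lambda Q\le c\,e^{o(H)}. \tag{8}$$

Obtain $\lambda$ by raising $\mu_i$ to $\mu_1+\delta$. By (8), $\mathbb P_\lambda(Q\ge T/2)\le e^{-H+o(H)}$. Apply Lemma 1 at time $T$ and let $\delta\to0$. This gives

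$$\mathbb E_\mu N_i(T)\ge(1-o(1))\,Hw_i\qquad(i>1). \tag{9}$$

If $h_0=\infty$, then $\Phi_w(h)\sim hW$, and (7) and (9) finish the proof.

Suppose that $h_0<\infty$. Let $\sigma$ be the first round in which arm $1$ is accepted, truncated at $T$. The event $\{Q\ge1\}$ belongs to $\mathcal F_\sigma$. Its probability tends to one under $\mu$, and it is at most $e^{-L+o(L)}$ under every $\lambda$ in (8).

Since $\sigma\le T-Q+1$, the vector $(\mathbb E_\mu N_i(\sigma)/L)_i$ is bounded. Pass to a subsequence on which it converges to some $\nu$. Lemma 1 gives

$$\sum_i\nu_i(\mu_i-\lambda_i)^2/2\ge1$$

for every such $\lambda$. By continuity, this also holds when $\lambda_1=\lambda_i=z$ and the other coordinates agree with $\mu$. Taking $z=\mu_i$ and $z=\mu_1$ shows that $\nu_1,\nu_i>0$. Minimizing over $z$ gives $\nu_1\nu_i/(\nu_1+\nu_i)\ge w_i$. Thus $\nu\in\mathcal D(w)$.

On every sample path,

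$$T-Q\ge N_1(\sigma)-1+\sum_{i>1}N_i(T),\qquad N_i(T)\ge N_i(\sigma). \tag{10}$$

Combining (7), (9) and (10) yields $\liminf R_{\mu,c}(T)/(cL)\ge C_w(\nu,h_0)\ge\Phi_w(h_0)$. Since $\Phi_w$ is Lipschitz in $h$, the first claim follows.

**Unknown horizon.** Let $r$ be the supremum in the second claim, which we may assume finite. Fix $h_0>1$, and construct $\sigma$, the subsequence and $\nu$ as above for the horizon $\lceil c^{1-h_0}\rceil$.

The policy is anytime, so (10) holds with the same $\sigma$ at every larger horizon. Since $r<\infty$, inequality (9) holds at $T=\lceil c^{1-h}\rceil$ for each $h>1$. Hence $C_w(\nu,h)\le r\Phi_w(h)$ for all $h\ge h_0$. For $1\le h<h_0$,

$$C_w(\nu,h)\le C_w(\nu,h_0)\le r\Phi_w(h_0)\le rh_0\Phi_w(1)\le rh_0\Phi_w(h).$$

Thus $\rho(w)\le rh_0$. Let $h_0\downarrow1$. ∎

*Proof of Theorem 3.* Choose $\delta\in(0,1/2)$ with $(1+\delta/\Delta_2)^2/(1-2\delta)<1+\varepsilon/2$. Obtain $\lambda$ by raising $\mu_2$ to $\mu_1+\delta$. If $R_{\mu,c}(T)<\delta cT$, then (7) gives $\mathbb P_\mu(Q\ge T/2)\ge1-2\delta$. Lemma 1 then gives $\mathbb P_\lambda(Q\ge T/2)\ge T^{-1-\varepsilon/2}$ for large $T$, uniformly in $c$ and in the abstention rule. Therefore $R_{\lambda,c}(T)\ge\frac\delta2T^{-\varepsilon/2}\ge T^{-\varepsilon}$ for large $T$. ∎

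## D Analysis of the Worst-Case Regret

### D.1 Upper Bounds

*Proof of Theorem 4.* We measure means and gaps in the units of Algorithm 2. Limits are taken as $K\to\infty$ with $x$ fixed, uniformly in $\mu$ and $T$. All variables are defined on the run that ignores aborts.

For large $K$, the real algorithm uses at most $8K$ samples, which fit within $10Kb\le T/2$ rounds. Hence

$$1-\frac{R_{\mu,c}(T)}{cT}=\frac{T-10Kb}T\cdot\frac{\mathbb ES}y,\qquad S=\mathbf 1\{\text{no abort}\}\,q(\hat z)(y-\Delta_J). \tag{11}$$

Let $\zeta_1$ and $\zeta_3$ be the largest absolute estimation errors in Steps 1 and 3. The Gaussian maximal inequality gives $\mathbb E\zeta_1=O(K^{-1/4}\sqrt{\log K})=o(2^{-k})$ and $\mathbb E\zeta_3=o(1)$.

**Aborts are rare.** Call an arm *high* if its mean exceeds the means of all arms drawn in Step 1. The expected number of high arms is at most $\sum_{i=1}^K(1-i/K)^m\le\sqrt K$. Each arm uses at most $4^k\le4K^{1/4}$ samples in Step 2. So, with probability $1-o(1)$, the high arms number at most $K^{3/4}/2$ and use at most $K$ samples.

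Condition on an outcome of Step 1 with $\zeta_1\le2^{-k}$. Every other arm then has mean at most $M+2^{-k}$, and it passes each stage with probability at most $\mathbb P(\mathsf N\ge3/2)<1/8$. The sample counts of these arms are independent, with means at most $2$ and variances at most $2\cdot4^k$. By Chebyshev's inequality, they total at most $3K$ with probability $1-o(1)$. The expected number of these arms that survive is at most $K8^{-k}\le K^{5/8}$. Thus $\mathbb P(\text{abort})=o(1)$.

**The gain without estimation errors.** The function $\psi$ is positive and decreasing, and

$$\Psi:=\int_0^\infty\psi(z)\,dz=-2\int_0^\infty\log\mathbb P(\mathsf N\le z-2)\,dz<\infty.$$

In particular, $q\ge e^{-\Psi/y}$. Let $J^*$ be the finalist with the largest true mean, and put

$$Z=(\mu_1-M)_+,\qquad z^*=(\mu_{J^*}-M)_+,\qquad S^*=q(z^*)(y-Z+z^*).$$

Condition on Step 1. If $Z\le y/2$, then $S^*\ge\frac y2e^{-\Psi/y}$.

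Suppose that $Z>y/2$. Arm $1$ survives with probability at least $p(Z)$, and in that case $S^*=yq(Z)$. In every case, with $u=(Z-z^*)/y$, monotonicity of $\psi$ gives $q(z^*)\le q(Z)e^{-u\psi(Z)}$. Hence

$$S^*\ge-yq(Z)\sup_{u\ge0}(u-1)e^{-u\psi(Z)}=-\frac{yq(Z)p(Z)}{e\,\psi(Z)}.$$

Since $1-p(Z)\le\psi(Z)$, the conditional mean of $S^*$ is at least $(1-1/e)\,yq(Z)p(Z)$. Moreover, $\psi(Z)\le\Psi/Z\le2\Psi/y$. The two cases together give

$$\mathbb ES^*\ge\frac y2e^{-3\Psi/y}.$$

**Estimation errors.** The reference is a finalist, so $\mu_{J^*}\ge M-\zeta_1$. Consequently,

$$|\Delta_J-(Z-z^*)|\le\zeta_1+2\zeta_3,\qquad|\hat z_+-z^*|\le\zeta_3.$$

It follows that

$$|S-S^*|\le\zeta_1+2\zeta_3+\big(\mathbf 1\{\text{abort}\}+|q(\hat z)-q(z^*)|\big)(y+Z-z^*).$$

The functions $q$ are bounded and uniformly equicontinuous over $y\ge x/7$, so the first factor in the product tends to zero in $L^2$. The second is bounded in $L^2$, because

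$$\mathbb E(Z-z^*)^2\le\sup_{z>0}z^2(1-p(z))<\infty.$$

By the Cauchy–Schwarz inequality, $\mathbb E|S-S^*|=o(1)$. For $K\ge K_0(x)$, the quantity in (11) is therefore at least $\frac18e^{-3\Psi/y}\ge\frac18e^{-21\Psi/x}\ge e^{-\alpha/x}$. ∎

### D.2 Lower Bounds

*Proof of Theorem 5.* Suppose that a policy has regret at most $cT(1-e^{-\ell})$ on every instance, where $\ell\ge0$. Put $n=\lfloor\ell\rfloor+2$. It suffices to show that $nx>1/27$, since then $\ell>1/(27x)-2$. Assume instead that $nx\le1/27$.

Let $D=9c$, so that $D^2T=81Kx^2$, and let $Y_j=N_j^{(0)}(T)/T$. Consider any instance whose best arm $i$ leads all other arms by at least $D$. Its regret is at least $cT(1-\mathbb EY_i+8\sum_{j\ne i}\mathbb EY_j)$. Therefore

$$\mathbb EY_i\ge e^{-\ell}+8\sum_{j\ne i}\mathbb EY_j. \tag{12}$$

**Case $K\ge2n$.** We construct instances $\mu^1,\dots,\mu^n$. In $\mu^k$, there are $k$ arms with means $D,2D,\dots,kD$, and all other arms have mean zero. Let $i_k$ be the best arm of $\mu^k$, and put $p_k=\mathbb E_{\mu^k}Y_{i_k}$. By (12), $p_k\ge e^{-\ell}$.

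Start from $\mu^1=(D,0,\dots,0)$. Given $\mu^k$ with $k<n$, consider the $K-k\ge K/2$ instances obtained by raising one zero coordinate to $(k+1)D$. In Lemma 2, they give $u\le2nD/K$ and $v\le2n^2D^2/K$. Thus

$$\frac{vT}2+u\sqrt{2T\ell}\le81n^2x^2+18nx\sqrt{2\ell/K}\le\frac19+\frac23<1.$$

So one of these instances satisfies $\mathbb EY_{i_k}\ge p_k/e$. Take it as $\mu^{k+1}$. Arm $i_k$ is suboptimal there, so (12) gives $p_{k+1}\ge8p_k/e>ep_k$. It follows that $p_n>e^{n-1-\ell}>1$, which is impossible.

**Case $K<2n$.** Let $\mu=(D,0,\dots,0)$, and let $\lambda$ be $\mu$ with its first two coordinates exchanged. By symmetry, assume that $\mathbb E_\mu Y_1\ge\mathbb E_\lambda Y_2$. By (12), $\mathbb E_\mu Y_1\ge e^{-\ell}$. Apply Lemma 2 with the single alternative $\lambda$, for which $u=D$ and $v=D^2$. Here

$$\frac{vT}2+u\sqrt{2T\ell}=\frac{81}2Kx^2+9x\sqrt{2K\ell}\le81n^2x^2+18nx<1.$$

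Hence (12) gives $\mathbb E_\lambda Y_2\ge8\,\mathbb E_\lambda Y_1\ge(8/e)\,\mathbb E_\mu Y_1>\mathbb E_\mu Y_1$, a contradiction. ∎
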